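\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Rigidity and the Sharp Constant\\ for the Aligned Fisher-Width Envelope}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In population logistic regression with isotropic Gaussian covariates and a noiseless teacher, Ky proved that the teacher-aligned parameter has the largest Euclidean-ball Fisher width on its loss level. We determine how far this envelope principle extends.

We first classify the exact cases, for all probes and all covariates with an exponential moment. If, after whitening, the covariates are spherical up to sign and the probe has constant width, the envelope holds for arbitrary labels. Otherwise it fails, even locally, for almost every teacher and at all but a discrete set of radii. We then find the largest possible failure for Gaussian covariates. For every covariance, probe and label distribution, the Fisher width exceeds its aligned value at equal loss by a factor of at most
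\[
\sqrt{\frac{35+13\sqrt{13}}{72}}=1.0663\ldots,
\]
and this factor is optimal in every dimension $d\ge2$. A universal factor still exists for centered log-concave covariates with noiseless labels. None exists for mixtures of two centered Gaussians.
\end{abstract}

\section{Introduction}

\subsection{The Aligned Fisher-Width Envelope}

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$, where $d\ge2$ and $\Sigma=\E XX^\top$ is positive definite. The population logistic loss and the model Fisher matrix are
\[
L(\theta)=\E\,\ell(Y\ip\theta X),\qquad
G(\theta)=\E\big[v(\ip\theta X)XX^\top\big],
\]
with $\ell(z)=\log(1+e^{-z})$ and $v(z)=\ell''(z)=1/(4\cosh^2(z/2))$. By a \emph{probe} we mean a compact set $T\subset\mathbb R^d$ with at least two points. Its Fisher width \cite{KyWidth} is
\[
w_F(T;\theta)=\E\sup_{x\in T}\ip{g}{G(\theta)^{1/2}x},\qquad g\sim N(0,I_d).
\]

Ky \cite{Ky} studies this quantity as a function of the loss, for $X\sim N(0,I_d)$ and $Y=\operatorname{sign}\ip{u_\star}X$. Given $\theta$ with $L(\theta)<\log2$, let $\theta_L$ be the positive multiple of $u_\star$ with the same loss. The aligned-envelope principle \cite[Theorem 4.5]{Ky} states that
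\begin{equation}\label{eq:envelope}
w_F(T;\theta)\le w_F(T;\theta_L)
\end{equation}
when $T$ is the Euclidean ball $B_2^d$. Thus one curve bounds the Fisher width in terms of the loss, whichever optimizer produced $\theta$. That paper asks what remains of this principle under anisotropy, label noise, misspecification and more general population models. It also leaves open whether its first-order error bound for other probes is sharp.

\subsection{Exact and Approximate Envelopes}

Write $\pm X$ for $X$ multiplied by an independent fair sign. We call $X$ \emph{elliptical} if the law of $\pm\Sigma^{-1/2}X$ is orthogonally invariant. A compact set has \emph{constant width} if its support function $h$ makes $h(u)+h(-u)$ constant on the unit sphere. Balls and Reuleaux triangles are examples. We call the pair $(X,T)$ \emph{round} if
\[
X\text{ is elliptical}\qquad\text{and}\qquad \Sigma^{1/2}T\text{ has constant width}.
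\]
Roundness turns out to be the condition that decides \eqref{eq:envelope}. Since it is very restrictive, we also ask for the least $C$ such that
\[
w_F(T;\theta)\le C\,w_F(T;\theta_L)
\]
holds throughout a class of models. With
\[
K=\frac{35+13\sqrt{13}}{72}=1.1371\ldots,
\]
the answers are as follows.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Covariates & Probe & Labels & Least $C$\\
\midrule
elliptical & $\Sigma^{1/2}T$ of constant width & arbitrary & $1$\\
centered Gaussian & arbitrary & arbitrary & $\sqrt K$\\
centered log-concave & arbitrary & noiseless & bounded in $d$\\
two-Gaussian mixtures & a segment & noiseless & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Contributions and Scope}

\begin{enumerate}
\item \textbf{Classification of exact envelopes.}
Round pairs satisfy \eqref{eq:envelope} for all labels. For any other pair, it fails locally along every ray outside one algebraic hypersurface, which does not depend on the labels (Theorem~\ref{thm:rigidity}). This also identifies the probes for which the first-order bound of \cite{Ky} is sharp. An example shows that finitely many loss levels never force roundness.

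\item \textbf{The sharp Gaussian constant.}
For Gaussian covariates we prove the matrix inequality $G(\theta)\preceq K\,G(\theta_L)$ at every loss below $\log2$ (Theorem~\ref{thm:sharp}). The resulting factor $\sqrt K$ cannot be lowered for the ball probe, for isotropic covariates, or along gradient flow from the origin.

\item \textbf{Limits beyond Gaussian covariates.}
A universal constant exists under log-concavity, but not under ellipticity. Nevertheless, for every elliptical law, gradient flow from the origin obeys the exact envelope for the ball probe.
\end{enumerate}

All results concern linear logistic prediction. The negative half of the classification assumes an exponential moment, and the log-concave constant is not optimized.

\subsection{Related Work}

\paragraph{Fisher width.}
Fisher width and its invariance under reparametrization come from \cite{KyWidth}; see also \cite{KyRecovery}. The one-spike form of $G$, the comparison of radii at equal loss, and the Gaussian large-radius asymptotics are taken from \cite{Ky}. Section~\ref{sec:setup} adapts the first two to elliptical laws.

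\paragraph{Elliptical designs and convex geometry.}
Brillinger \cite{Brillinger} and Li and Duan \cite{LiDuan} showed that Gaussian or elliptical designs let a misspecified regression recover the index direction. The positive half of our classification rests on the same symmetry. The negative half is in the spirit of Eaton's characterization of spherical laws by conditional expectations \cite{Eaton}. Its last step is Minkowski's classical argument that constant girth implies constant width; see \cite{Groemer}.

\paragraph{Logistic Hessians.}
Self-concordance compares logistic Hessians at nearby parameters \cite{Bach,OstrovskiiBach}. Order-of-magnitude Hessian estimates for Gaussian and log-concave designs are developed in \cite{OstrovskiiBach,CLM}. Proposition~\ref{prop:logconcave} uses estimates of this kind. They give an unspecified constant and do not detect whether it equals one.

\paragraph{Position of the present work.}
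To our knowledge, \cite{Ky} contains the only earlier envelope theorem. The new ingredients here are a parity argument that removes the labels from the stationarity equation, and a differential inequality for the ratio of the two Gaussian Fisher eigenvalues that holds at every radius.

\section{Loss and Fisher Geometry for General Labels}\label{sec:setup}

\subsection{The Even Potential and Whitening}

The identity $\ell(z)=\log(2\cosh(z/2))-z/2$ gives
\begin{equation}\label{eq:potential}
L(\theta)=\Phi(\theta)-\ip m\theta,\qquad G=\nabla^2\Phi,
\end{equation}
where
\[
\Phi(\theta)=\E\log\big(2\cosh(\ip\theta X/2)\big),\qquad m=\tfrac12\E[YX].
\]
The function $\Phi$ is even, and the labels enter only through $m$. We always assume $m\ne0$, since otherwise $L\ge\log2$ everywhere.

Let $h_T$ be the support function of $T$, and put $W_T(H)=\E h_T(H^{1/2}g)$ for $H\succeq0$. Then $w_F(T;\theta)=W_T(G(\theta))$. The function $W_T$ is continuous and homogeneous of degree $1/2$. By Jensen's inequality it is nondecreasing in the Loewner order. On positive definite matrices it is positive and real analytic, as one sees by integrating $h_T$ against the $N(0,H)$ density. It depends only on the even part of $h_T$, so it is a multiple of $W_{B_2^d}$ when $T$ has constant width.

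The \emph{whitening} substitution
\[
(X,\theta,T)\longmapsto(\Sigma^{-1/2}X,\ \Sigma^{1/2}\theta,\ \Sigma^{1/2}T)
\]
preserves loss and Fisher width. It turns Euclidean gradient flow into $\dot\theta=-\Sigma\nabla L(\theta)$. All proofs use whitened coordinates, with $\Sigma$ still denoting the original second-moment matrix.

\subsection{The Aligned Branch of an Elliptical Model}

If $X$ is elliptical, then $\Phi(\theta)=\phi(\|\theta\|)$. For a unit vector $u$ and $P_u=uu^\top$,
\begin{equation}\label{eq:spike}
G(ru)=a(r)P_u+b(r)(I-P_u),\qquad a=\phi'',\quad b=\phi'/r.
\end{equation}
Here $a(r)=\E[v(rX_1)X_1^2]$ is strictly decreasing and $b(r)=r^{-1}\int_0^ra$. Hence $0<a<b$ and $rb'=a-b<0$ for $r>0$.

Put $u_\star=m/\|m\|$. In the original coordinates this is the least-squares direction. For a noiseless teacher it is, by symmetry, the teacher direction. If $\theta$ has norm $r$ and makes angle $\omega$ with $u_\star$, then
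\begin{equation}\label{eq:angleloss}
L(\theta)=L(ru_\star)+\|m\|\,r(1-\cos\omega).
\end{equation}
When $L(\theta)<\log2=L(0)$, continuity therefore gives a least $r_0>0$ with $L(r_0u_\star)=L(\theta)$, and
\begin{equation}\label{eq:radius}
r_0\le r.
\end{equation}
We set $\theta_L=r_0u_\star$. This extends the definition in the introduction to arbitrary labels.

\section{Rigidity of the Exact Envelope}

Fix a probe and write $F(\theta)=w_F(T;\theta)$. Let $x\wedge y=xy^\top-yx^\top$. We call $\theta$ \emph{stationary} if $\nabla F(\theta)\wedge\nabla L(\theta)=0$. At a nonstationary point, $\nabla F$ has a nonzero component tangent to the loss level set. There are then arbitrarily close parameters with equal loss and strictly larger width.

\subsection{A Parity Obstruction}

In this subsection assume $\E e^{c\|X\|}<\infty$ for some $c>0$. Both $F$ and $\Phi$ are smooth and even. Denote their homogeneous Taylor terms at the origin by $F_{2j}$ and $\Phi_{2j}$, $j\ge1$. The series need not converge.

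We have $\Phi_2(\theta)=\|\theta\|^2/8$. Since $v(z)=\frac14-\frac{z^2}{16}+O(z^4)$,
\[
F_2(\theta)=-\tfrac1{16}\E\big[\ip\theta X^2\,X^\top NX\big],\qquad N=\nabla W_T(I/4).
\]
Monotonicity gives $N\succeq0$, and Euler's identity gives $\E X^\top NX=\Tr N>0$. The quadratic form $F_2$ thus has negative trace. In particular, $F_2\not\equiv0$.

\begin{lemma}[Parity separation]\label{lem:parity}
Let $u$ be a unit vector with $F_2(u)\ne0$. Suppose that
\[
\Omega_u(r)=\nabla F(ru)\wedge\nabla L(ru)
\]
has zero Taylor series at $r=0$. Then $\nabla F_{2j}(u)\wedge u=\nabla\Phi_{2j}(u)\wedge u=0$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Consider the odd formal power series
\[
f=\sum_{j\ge1}r^{2j-1}\nabla F_{2j}(u),\qquad
\gamma=\sum_{j\ge1}r^{2j-1}\nabla\Phi_{2j}(u).
\]
By \eqref{eq:potential}, the hypothesis says that $f\wedge\gamma=f\wedge m$. The left side is even in $r$ and the right side is odd, so both vanish.

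Thus $f=\psi m$ for a scalar series $\psi$. It is nonzero because $\ip{\nabla F_2(u)}u=2F_2(u)\neq0$. Formal power series have no zero divisors, so $m\wedge\gamma=0$. Every coefficient of $f$ and $\gamma$ is therefore a multiple of $m$. The first coefficient of $\gamma$ is $u/4$, so $m$ is a multiple of $u$.
\end{proof}

\begin{lemma}[Radial Taylor terms force roundness]\label{lem:radial}
If every $F_{2j}$ and every $\Phi_{2j}$ is constant on the unit sphere, then $(X,T)$ is round.
\end{lemma}

\begin{proof}
The expansion $\log\cosh(z/2)=\sum_{n=1,3,5,\ldots}\log(1+z^2/(\pi n)^2)$ shows that
\[
\Phi_{2j}(u)=c_j\E\ip uX^{2j},\qquad c_j\ne0.
\]
So the moments of $\ip u{\pm X}$ do not depend on the unit vector $u$. By the exponential moment assumption, neither does its law. Hence $\pm X$ has a radial characteristic function, and $X$ is elliptical.

Now \eqref{eq:spike} applies and gives
\[
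F(ru)=\sqrt{b(r)}\;V_u(s(r)),\qquad V_u(s)=W_T(I-sP_u),
\]
where
\[
s(r)=1-\frac{a(r)}{b(r)}=\frac{\E X_1^4}{6}\,r^2+O(r^4).
\]
For unit vectors $u,u'$, the difference $F(ru)-F(ru')$ vanishes to infinite order at $r=0$. Hence $V_u-V_{u'}$ vanishes to infinite order at $s=0$. It is analytic on $(-\infty,1)$ and continuous at $1$, so $V_u(1)=V_{u'}(1)$.

Up to a dimensional constant, $V_u(1)$ is the mean of $h_T$ over $S^{d-1}\cap u^\perp$. The Minkowski--Funk theorem \cite{Groemer} states that an even continuous function on the sphere is determined by these means; for $d=2$ this is immediate. Hence the even part of $h_T$ is constant on the sphere.
\end{proof}

\subsection{Classification of Exact Envelopes}

\begin{theorem}[Envelope dichotomy]\label{thm:rigidity}
Let $T$ be a probe.
\begin{enumerate}
\item If $(X,T)$ is round, then \eqref{eq:envelope} holds for all labels and all $\theta$ with $L(\theta)<\log2$.
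\item Suppose that $(X,T)$ is not round and $\E e^{c\|X\|}<\infty$ for some $c>0$. There is a nonzero homogeneous polynomial $\mathcal R$, depending only on $T$ and the law of $X$, with the following property. For all labels and all $u$ with $\mathcal R(u)\ne0$, each bounded part of the ray $\{ru:r>0\}$ contains only finitely many stationary points.
\end{enumerate}
\end{theorem}

\begin{proof}
In the round case, $F(\theta)$ is a positive multiple of
\[
\E\Big(a(r)g_1^2+b(r)\sum_{i\ge2}g_i^2\Big)^{1/2},\qquad r=\|\theta\|.
\]
This decreases in $r$, so \eqref{eq:radius} proves part 1.

For part 2, Lemma~\ref{lem:radial} supplies a Taylor term $P\in\{F_{2j},\Phi_{2j}:j\ge1\}$ that is not constant on the sphere. Some entry of $\nabla P(u)\wedge u$ is then a nonzero homogeneous polynomial. Let $\mathcal R$ be its product with $F_2$.

If $\mathcal R(u)\ne0$, Lemma~\ref{lem:parity} shows that $\Omega_u$ has a nonzero Taylor coefficient at $0$. So it has no zeros in some interval $(0,\epsilon)$. The functions $\tanh(z/2)$, $v(z)$ and $v'(z)$ are holomorphic near the double sector $|\operatorname{Im}z|\le|\operatorname{Re}z|$ and bounded on it. Hence $\nabla\Phi$, $G$ and $\nabla G$, evaluated at $ru$, are real analytic in $r>0$. So is $\Omega_u$, and its zeros cannot accumulate in $(0,\infty)$.
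\end{proof}

Label noise and misspecification are therefore harmless for round pairs, and no choice of labels repairs a generic ray for other pairs. Part 2 applies in particular to the empirical law of any spanning training sample.

\begin{corollary}[The ball probe and the isotropic model]
\leavevmode
\begin{enumerate}
\item Let $X$ have an exponential moment. The ball envelope holds at all levels for a set of noiseless teachers of positive measure if and only if the law of $\pm X$ is orthogonally invariant.
\item Let $X\sim N(0,I_d)$ with a noiseless teacher, and let $T$ not have constant width. For almost every $u_\star$ and all $\alpha>0$ outside a discrete set, there are a unit vector $z\perp u_\star$ and $c\neq0$ such that
\[
w_F(T;\theta)-w_F(T;\theta_L)=c\beta+O(\beta^2),\qquad\theta=\alpha u_\star+\beta z.
\]
For probes of constant width, this residual is always $O(\beta^2)$.
\end{enumerate}
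\end{corollary}

\begin{proof}
The zeros of $\mathcal R$ form a null subset of the sphere, and the ellipsoid $\Sigma^{1/2}B_2^d$ has constant width exactly when $\Sigma$ is scalar. This gives part 1. In part 2, $\nabla L(\alpha u_\star)$ is a nonzero multiple of $u_\star$, so $\theta_L=\alpha u_\star+O(\beta^2)$. The linear coefficient is $\ip{\nabla F(\alpha u_\star)}z$. It vanishes for all $z\perp u_\star$ exactly when $\alpha u_\star$ is stationary.
\end{proof}

Thus the order $O(|\beta|)$ in \cite[Theorem 4.11]{Ky} can be improved for all teachers precisely when the probe has constant width. The subspace, sparse and ellipsoidal probes used there do not.

\subsection{Finitely Many Levels Do Not Force Symmetry}

\begin{proposition}[Exact envelopes at prescribed levels]
Fix finitely many levels in $(0,\log2)$ and $\epsilon\in(0,1)$. There is a non-elliptical $X$ with $\Sigma=I$, whose density relative to $N(0,I_d)$ lies in $[1-\epsilon,1+\epsilon]$, for which the ball envelope holds at these levels for every noiseless teacher.
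\end{proposition}

\begin{proof}
Let $r_1,\dots,r_n$ be the aligned radii of these levels in the standard Gaussian model, and let $\phi_Z$ be the potential of that model. Take a nonzero spherical harmonic $\mathcal Y$ of degree four and a small continuous function $f$ supported in $[1,2]$. Give $X$ the relative density $1+f(\|x\|)\mathcal Y(x/\|x\|)$. Orthogonality of harmonics shows that it has total mass one and that $\Sigma=I$.

By the Funk--Hecke theorem \cite{Groemer}, integrating $\mathcal Y$ over the sphere against a function of $\ip u\cdot$ gives a multiple of $\mathcal Y(u)$. Hence, for unit $u$,
\[
\Phi(ru)=\phi_Z(r)+J_f(r)\mathcal Y(u),\qquad
\E|\ip uX|=\sqrt{2/\pi}+c_f\mathcal Y(u),
\]
where $J_f$ and $c_f$ are linear in $f$. Choose $f\ne0$ satisfying the $3n+1$ linear conditions
\[
c_f=0,\qquad J_f(r_i)=J_f'(r_i)=J_f''(r_i)=0,
\]
and scale it so that $|f\mathcal Y|\le\epsilon$. The density is even and not radial, so $X$ is not elliptical.

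The vector $m$ is the gradient of $\theta\mapsto\frac12\E|\ip\theta X|$ at $u_\star$, so it has its Gaussian value. Therefore $L$, $\nabla L$ and $G$ have their Gaussian values on each sphere $\|\theta\|=r_i$. In particular, $\nabla L(r_iu_\star)$ is a negative multiple of $u_\star$. If $L(\theta)=L(r_iu_\star)$, convexity yields $\|\theta\|\ge\ip{u_\star}\theta\ge r_i$. As $v(z)$ decreases in $|z|$, we get $G(\theta)\preceq G(r_i\theta/\|\theta\|)$. The last matrix has the same eigenvalues as $G(r_iu_\star)$.
\end{proof}

\section{The Sharp Gaussian Constant}

For Gaussian covariates, Theorem~\ref{thm:rigidity} shows that any anisotropy breaks the ball envelope. We now compute by how much.

\subsection{The Eigenvalue Profile}

In whitened coordinates $b(r)=\E v(rZ)$ with $Z\sim N(0,1)$. Define
\[
\kappa=\frac ab\in(0,1),\qquad
\eta=\frac{\kappa}{1-3\kappa/5},\qquad
q(r)=\sqrt{2\pi}\,rb(r)=\int_{\mathbb R}v(s)e^{-s^2/(2r^2)}\,ds.
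\]
The function $q=\sqrt{2\pi}\,\phi'$ increases to $1$. With $D=r\,d/dr$,
\begin{equation}\label{eq:logder}
D\log b=-(1-\kappa),\qquad D\log q=\kappa.
\end{equation}
Since $\int s^2v(s)\,ds=\pi^2/3$, dominated convergence gives
\begin{equation}\label{eq:asymp}
1-q(r)\sim\frac{\pi^2}{6r^2},\qquad
\kappa(r)\sim\frac{\pi^2}{3r^2}\qquad(r\to\infty).
\end{equation}
These asymptotics suffice for the lower bound. The matching upper bound needs information at every radius.

\begin{lemma}[Differential inequality for the eigenvalue ratio]\label{lem:profile}
For every $r>0$,
\[
2-\frac65\kappa\ \le\ -D\log\frac{\kappa}{1-\kappa}\ \le\ 2.
\]
\end{lemma}

Appendix~\ref{app:profile} derives this from the product formula for $\sinh$.

\begin{corollary}[Monotone quantities]\label{cor:profile}
The functions $\kappa$ and $\eta/b^2$ are nonincreasing, $\kappa/b^2$ is nondecreasing, and $2(1-q)\le\eta$.
\end{corollary}

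\begin{proof}
We have $D\log\kappa=(1-\kappa)D\log\frac\kappa{1-\kappa}$ and $D\log\eta=(1-3\kappa/5)^{-1}D\log\kappa$. Lemma~\ref{lem:profile} therefore gives
\[
D\log\eta\le-2(1-\kappa)\le D\log\kappa<0.
\]
With \eqref{eq:logder}, this proves the monotonicity statements.

The last claim is trivial where $\eta\ge2$. On the remaining half-line,
\[
D\log(1-\eta/2)\ge\frac{\eta(1-\kappa)}{1-\eta/2}
=\frac{\kappa(1-\kappa)}{1-11\kappa/10}\ge\kappa=D\log q.
\]
So $(1-\eta/2)/q$ is nondecreasing there. It tends to $1$, and is thus at most $1$.
\end{proof}

\subsection{A Matrix Envelope at Every Loss Level}

The constant $K$ arises from the quartic
\[
Q(p)=(K-p)(K-p^3)-Kp^2(1-p)=p^4-Kp^2-Kp+K^2.
\]
Put $p_*=(2+\sqrt{13})/6$. The relations $12p_*^2=8p_*+3$ and $K=4p_*^3/(2p_*+1)$ give $Q(p_*)=Q'(p_*)=0$. Hence
\begin{equation}\label{eq:quartic}
Q(p)=(p-p_*)^2\big(p^2+2p_*p+K^2/p_*^2\big)\ge0\qquad(p\ge0).
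\end{equation}
We need the following extension, proved in Appendix~\ref{app:scalar}.

\begin{lemma}[Scalar inequality]\label{lem:scalar}
Let $p,k\in[0,1]$ and $\Delta=1-\frac35k(1-p^2)$. If $p^2\le\rho\le p^2/\Delta$, then
\[
(K-p)(K-p\rho)\big(1-\tfrac35k\big)\ge Kp^2(1-p)(1-\rho k).
\]
\end{lemma}

\begin{theorem}[Sharp Gaussian envelope]\label{thm:sharp}
Let $X\sim N(0,\Sigma)$ with arbitrary labels. If $L(\theta)<\log2$, then
\[
G(\theta)\preceq K\,G(\theta_L).
\]
Consequently, $w_F(T;\theta)\le\sqrt K\,w_F(T;\theta_L)$ for every probe.

For each $d\ge2$, the factor $\sqrt K$ is optimal for noiseless teachers in each of the following families:
\begin{enumerate}
\item[(a)] $\Sigma=I$ and $T$ is a segment;
\item[(b)] $\Sigma$ is arbitrary and $T=B_2^d$;
\item[(c)] $\Sigma$ is arbitrary, $T$ is a segment, and $\theta$ lies on the gradient-flow trajectory from the origin.
\end{enumerate}
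\end{theorem}

\begin{proof}
Write $\theta=re$ with $\|e\|=1$, let $\omega$ be the angle between $e$ and $u_\star$, and let $\theta_L=r_0u_\star$. Put
\[
p=\frac{b(r)}{b(r_0)},\qquad k=\kappa(r_0),\qquad\rho=\frac{\kappa(r)}k.
\]
By \eqref{eq:radius} and Corollary~\ref{cor:profile}, we have $p,\rho\le1$, $\rho\ge p^2$ and $\eta(r)\le p^2\eta(r_0)$. The last inequality rearranges to $\rho\le p^2/\Delta$.

\emph{The angle.}
We have $\|m\|=\frac12\E[Y\ip{u_\star}X]\le1/\sqrt{2\pi}$. Equality of the two losses gives
\begin{equation}\label{eq:angle}
r(1-\cos\omega)=\int_{r_0}^r\Big(1-\frac{\phi'(s)}{\|m\|}\Big)ds
\le\int_{r_0}^r(1-q(s))\,ds,
\end{equation}
with equality for a noiseless teacher. Let $p_s=b(s)/b(r_0)$ for $r_0\le s\le r$. Corollary~\ref{cor:profile}, the monotonicity of $sb(s)$, and \eqref{eq:logder} give
\[
2(1-q(s))\le\eta(r_0)p_s^2,\qquad
\frac sr\le\frac p{p_s},\qquad
\frac{p_s}s\le-\frac1{1-k}\frac{dp_s}{ds}.
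\]
Since $\sin^2\omega\le2(1-\cos\omega)$, it follows that
\begin{equation}\label{eq:sine}
\sin^2\omega\le\eta(r_0)\,p\int_{r_0}^r\frac{p_s}s\,ds
\le\frac{k\,p(1-p)}{(1-k)(1-3k/5)}.
\end{equation}

\emph{The eigenvalues.}
Let $A=G(\theta_L)^{-1/2}G(\theta)G(\theta_L)^{-1/2}$, and take a plane containing $e$ and $u_\star$. By \eqref{eq:spike}, $A$ acts as the scalar $p$ on the orthogonal complement. On the plane it has determinant $p^2\rho$ and trace
\[
\frac{a(r)\cos^2\omega+b(r)\sin^2\omega}{a(r_0)}
+\frac{a(r)\sin^2\omega+b(r)\cos^2\omega}{b(r_0)}
=p\rho+p+\Xi,
\]
where, by \eqref{eq:sine},
\[
\Xi=p(1-\rho k)\frac{1-k}k\sin^2\omega
\le\frac{p^2(1-p)(1-\rho k)}{1-3k/5}.
\]
The two eigenvalues $\lambda_1,\lambda_2$ on the plane thus satisfy
\begin{equation}\label{eq:charpoly}
(K-\lambda_1)(K-\lambda_2)=(K-p)(K-p\rho)-K\Xi\ge0,
\end{equation}
by Lemma~\ref{lem:scalar}. They cannot both be at least $K$, because their product is at most $1$. So both are at most $K$, and $A\preceq KI$.

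\emph{Optimality.}
Take a noiseless teacher, set $r=r_0/p_*$, and let $r_0\to\infty$. Define $\omega$ by equality in \eqref{eq:angle}, so that the two losses agree. By \eqref{eq:asymp},
\[
k\to0,\qquad p\to p_*,\qquad\rho\to p_*^2,\qquad
1-\cos\omega\sim\tfrac12k\,p_*(1-p_*).
\]
Hence $\Xi\to p_*^2(1-p_*)$, and the product in \eqref{eq:charpoly} tends to $Q(p_*)=0$. The smaller eigenvalue is at most $1$, so the larger tends to $K$.

Given $K'<K$, we can therefore fix a large $r_0$ and a unit vector $z$ with
\[
z^\top G(\theta)z>K'z^\top G(\theta_L)z.
\]
Since $W_{[-z,z]}(H)=(2z^\top Hz/\pi)^{1/2}$, this proves (a).

For (b), keep this whitened model and take $\Sigma=P_z+\epsilon I$. The whitened probe $\Sigma^{1/2}B_2^d$ converges to $[-z,z]$ as $\epsilon\to0$, so the width ratio eventually exceeds $\sqrt{K'}$.

For (c), keep the whitened probe $[-z,z]$ and take $\Sigma=P_e+\epsilon I$. At $\epsilon=0$, the solution of $\dot\theta=-\Sigma\nabla L$ from the origin is $s(t)e$, where $\dot s=(\cos\omega-q(s))/\sqrt{2\pi}$. Now $1-q(r)\sim\frac12kp_*^2$ and $p_*>1/2$, so $q(r)<\cos\omega$ for large $r_0$. This solution thus reaches $re$ in finite time. By continuous dependence on $\epsilon$, the flows with $\epsilon>0$ pass arbitrarily close to $re$, and the width ratio is continuous there.
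\end{proof}

\section{Beyond Gaussian Covariates}

\subsection{Log-Concave Laws and Gaussian Mixtures}

In this subsection the teacher $u_\star$ is noiseless, and $\theta_L=r_0u_\star$ is its positive multiple with loss $L(\theta)<\log2$.

\begin{proposition}[A universal log-concave constant]\label{prop:logconcave}
There is an absolute constant $C$ such that $G(\theta)\preceq C\,G(\theta_L)$ for every centered log-concave $X$.
\end{proposition}

\begin{proof}
After whitening, each two-dimensional marginal is isotropic and log-concave. Its density lies between $c\mathbf 1_{\{\|x\|\le c\}}$ and $c^{-1}e^{-c\|x\|}$, for an absolute $c>0$ \cite{LovaszVempala,KLT}. Let $\theta=re$, $\|e\|=1$, make angle $\omega$ with $u_\star$, and put $R=1+r$. Integrating against these two radial bounds gives, up to absolute constants,
\[
z^\top G(\theta)z\asymp\frac{\ip ze^2}{R^3}+\frac{\|(I-P_e)z\|^2}R,
\qquad L(\theta)\asymp\frac1R+r\omega^2.
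\]
For the loss we used $\ell(y)=\ell(|y|)+\max(-y,0)$. The second term is supported on a double wedge of angle $\omega$ and contributes order $r(1-\cos\omega)$.

Put $R_0=1+r_0$. Treating $r\le1$ and $r>1$ separately shows that $R\omega^2\lesssim L(\theta)$. Since $L(\theta)=L(\theta_L)\asymp1/R_0$, we get $R\gtrsim R_0$ and $\omega\lesssim1/R_0$. For unit $z$ we have $\|(I-P_e)z\|\le\|(I-P_{u_\star})z\|+\omega$. Therefore
\[
z^\top G(\theta)z\lesssim R_0^{-3}+R_0^{-1}\|(I-P_{u_\star})z\|^2\lesssim z^\top G(\theta_L)z.\qedhere
\]
\end{proof}

\begin{proposition}[No constant for spherical laws]
Let $u_\star=e_1$, $T=[-e_1,e_1]$, $\theta=4e_1+3e_2$, and
\[
X\sim(1-\epsilon^2)\,N(0,\epsilon^2I)+\epsilon^2\,N(0,\epsilon^{-2}I).
\]
For all small $\epsilon$, we have $L(\theta)<\log2$ and $w_F(T;\theta)\ge c\,\epsilon^{-1/2}w_F(T;\theta_L)$, with an absolute $c>0$.
\end{proposition}

\begin{proof}
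The law is spherical, so \eqref{eq:spike} applies without whitening. Use the subscript $Z$ for standard Gaussian quantities. We have $\phi_Z(r)=\log2+O(r^2)$, $\phi_Z(r)=r/\sqrt{2\pi}+O(1)$, and $m=(2\epsilon-\epsilon^3)e_1/\sqrt{2\pi}$. Thus, uniformly for bounded $x$,
\[
L(x)=\log2+\frac\epsilon{\sqrt{2\pi}}(\|x\|-2x_1)+O(\epsilon^2).
\]
At $x=\theta$ the bracket equals $-3$, so $L(\theta)<\log2$ and $r_0\to3$. By \eqref{eq:asymp}, $b_Z(r)\asymp r^{-1}$ and $a_Z(r)\asymp r^{-3}$ for large $r$. Hence
\[
G(\theta)_{11}\ge\tfrac9{25}b_Z(5/\epsilon)\gtrsim\epsilon,\qquad
G(\theta_L)_{11}\le\tfrac14\epsilon^2+a_Z(r_0/\epsilon)\lesssim\epsilon^2.
\]
The width ratio is the square root of the ratio of these entries.
\end{proof}

\subsection{The Ball Probe Along Gradient Flow}

For the ball probe, gradient flow from the origin never visits the parameters that violate the envelope.

\begin{proposition}[An exact envelope along the flow]
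Let $X$ be elliptical, with arbitrary $\Sigma$ and labels. If $\theta(t)$ is gradient flow from the origin, then \eqref{eq:envelope} holds with $T=B_2^d$ at $\theta(t)$ for every $t>0$.
\end{proposition}

\begin{proof}
Take $\Sigma=\operatorname{diag}(\lambda_i)$. In whitened coordinates $\theta_i=m_ix_i$, where
\[
\dot x_i=\lambda_iz_i,\qquad z_i=1-b(r)x_i,\qquad x_i(0)=0,\qquad r=\|\theta\|.
\]
While all $z_i$ are positive, the $x_i$ and $r$ increase. Then $b$ decreases and $\dot z_i\ge-\lambda_ibz_i$. So the $z_i$ remain positive forever. If $\lambda_i\ge\lambda_j$, then
\[
\dot x_i-\dot x_j\ge\lambda_j(z_i-z_j)=-\lambda_jb\,(x_i-x_j),
\]
and hence $x_i\ge x_j\ge0$. With $\hat\theta=\theta/r$, Chebyshev's association inequality gives
\begin{equation}\label{eq:order}
\sum_i\hat\theta_i^2f(\lambda_i)\ge\sum_iu_{\star,i}^2f(\lambda_i)
\qquad\text{for every increasing }f.
\end{equation}

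The width of the original ball at the whitened point $ru$ is $\E(g^\top H_ug)^{1/2}$, where $H_u=\Sigma^{1/2}G(ru)\Sigma^{1/2}$. The identity $\sqrt y=(2\pi)^{-1/2}\int_0^\infty(1-e^{-\tau y/2})\tau^{-3/2}d\tau$ shows that this width equals
\[
\frac1{\sqrt{2\pi}}\int_0^\infty\big(1-\det(I+\tau H_u)^{-1/2}\big)\tau^{-3/2}\,d\tau.
\]
By \eqref{eq:spike},
\[
\det(I+\tau H_u)=\det(I+\tau b\Sigma)\Big(1-(b-a)\sum_iu_i^2\frac{\tau\lambda_i}{1+\tau b\lambda_i}\Big).
\]
So \eqref{eq:order} shows that the width at $r\hat\theta$ is at most the width at $ru_\star$. Finally, $G(ru_\star)\preceq G(r_0u_\star)$ by \eqref{eq:radius}.
\end{proof}

The same determinant formula proves the ball envelope for all $\theta$ when $u_\star$ is an eigenvector for the smallest eigenvalue of $\Sigma$. An exceptional set of rays in Theorem~\ref{thm:rigidity} is therefore unavoidable.

\section{Discussion and Conclusion}

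\paragraph{What is proved.}
The hypotheses of the original envelope theorem play different roles. Noiseless labels are unnecessary. The symmetry of the covariates and of the probe is essential, and roundness is its exact form for laws with an exponential moment. For Gaussian covariates, giving up roundness costs less than $6.64\%$ in width, independently of dimension and condition number. For general spherical laws the cost is unbounded.

\paragraph{What remains open.}
We do not know the optimal log-concave constant. The classification uses all moments of $X$, and we do not know whether a non-round pair with heavy tails can satisfy the exact envelope for every teacher. For nonlinear predictors the decomposition \eqref{eq:potential} is lost, and our arguments do not apply.

\appendix
\section{Technical Proofs}

\subsection{Proof of the Differential Inequality}\label{app:profile}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
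The logistic density $v$ has Fourier transform
\[
\frac{\pi\xi}{\sinh\pi\xi}=\prod_{j\ge1}(1+\xi^2/j^2)^{-1}.
\]
Parseval's identity and the substitution $t=\xi^2/2$ give, for a constant $c>0$,
\[
b(r)=c\int_0^\infty t^{-1/2}e^{-r^2t}\Pi(t)\,dt,\qquad
\Pi(t)=\prod_{j\ge1}(1+2t/j^2)^{-1}.
\]
Set $S_n(t)=\sum_{j\ge1}(t+j^2/2)^{-n}$ and $\mu=S_1$. Then $\Pi'=-\mu\Pi$ and $S_n'=-nS_{n+1}$. Differentiating in $r$, and separately integrating by parts, we find
\[
b-a=2cr^2\int_0^\infty t^{1/2}e^{-r^2t}\Pi\,dt,\qquad
b=2c\int_0^\infty t^{1/2}(r^2+\mu)e^{-r^2t}\Pi\,dt.
\]
For $i=0,1$, let $\E_i$ denote expectation under the density proportional to $t^{1/2}e^{-r^2t}\Pi\mu^i$. With $M=\E_0\mu$, the two formulas give
\[
\frac\kappa{1-\kappa}=\frac M{r^2},\qquad\kappa=\frac M{r^2+M}.
\]
So it suffices to prove $0\le\delta\le\frac65\kappa$, where
\[
\delta=D\log M=-\frac{2r^2}M\operatorname{Cov}_0(t,\mu).
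\]
Since $\mu$ decreases, $\operatorname{Cov}_0(t,\mu)\le0$. This gives both $\delta\ge0$ and $\E_1t\le\E_0t$.

\emph{Reduction to a variance.}
We have $(1/\mu)'=S_2/S_1^2$. The derivative of this ratio is $2(S_2^2-S_1S_3)/S_1^3$, which is nonpositive by Cauchy--Schwarz. Its value at zero is $\zeta(4)/\zeta(2)^2=2/5$. Thus
\[
|\mu(t)-\mu(\tilde t)|\le\tfrac25|t-\tilde t|\,\mu(t)\mu(\tilde t).
\]
Taking $t,\tilde t$ independent under $\E_0$,
\[
-\operatorname{Cov}_0(t,\mu)\le\tfrac15\E_0\big[(t-\tilde t)^2\mu(t)\mu(\tilde t)\big]
=\tfrac25M^2\operatorname{Var}_1(t).
\]
Hence $\delta\le\frac45Mr^2\operatorname{Var}_1(t)$.

\emph{The variance.}
Let $\nu=-(\log(\Pi\mu))'=S_1+S_2/S_1$. Integration by parts, with vanishing boundary terms, gives
\[
\E_1[t(r^2+\nu)]=\tfrac32,\qquad\E_1[t^2(r^2+\nu)]=\tfrac52\E_1t.
\]
Therefore
\[
r^2\operatorname{Var}_1(t)+\operatorname{Cov}_1(t,t\nu)=\E_1t.
\]
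Write $s_n=t^nS_n$. These are power sums of numbers in $(0,1)$, so $s_1\ge s_2\ge s_3$ and $s_2\le s_1^2$. Also $ts_n'=n(s_n-s_{n+1})$ and $t\nu=s_1+s_2/s_1$. It follows that
\[
t\,(t\nu)'=(s_1-s_2)\Big(1-\frac{s_2}{s_1^2}\Big)+\frac{2(s_2-s_3)}{s_1}\ge0.
\]
So $\operatorname{Cov}_1(t,t\nu)\ge0$, and $r^2\operatorname{Var}_1(t)\le\E_1t$.

\emph{The mean.}
The same integration by parts under $\E_0$ gives
\[
\tfrac32=\E_0[t(r^2+\mu)]=r^2\E_0t+M\E_1t\ge(r^2+M)\E_1t.
\]
Combining the three estimates,
\[
\delta\le\frac45M\cdot\frac3{2(r^2+M)}=\frac65\kappa.\qedhere
\]
\end{proof}

\subsection{Proof of the Scalar Inequality}\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
We use \eqref{eq:quartic} and $1.137<K<1.138$. Both sides of the inequality are affine in $\rho$, so it suffices to check the two endpoints.

\emph{The endpoint $\rho=p^2$.}
Both sides are now affine in $k$. At $k=0$ the claim is $Q(p)\ge0$. At $k=1$ it reads
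\[
\tfrac25(K-p)(K-p^3)\ge Kp^2(1-p)(1-p^2).
\]
If $p^2\ge3/5$, this follows from $Q(p)\ge0$. Otherwise $p^3<1/2$, so $\frac25(K-p^3)\ge\frac14\ge p^2(1-p^2)$. Together with $K-p\ge K(1-p)$, this gives the claim.

\emph{The endpoint $\rho=p^2/\Delta$.}
Multiply the inequality by $\Delta/(1-3k/5)$ and note that
\[
\frac{\Delta-p^2k}{1-3k/5}=1-\frac{2p^2k/5}{1-3k/5}\le1-\tfrac25p^2k.
\]
It is thus enough to show that
\[
(K-p)(K\Delta-p^3)-Kp^2(1-p)\big(1-\tfrac25p^2k\big)\ge0.
\]
The left side is affine in $k$ and equals $Q(p)$ at $k=0$. At $k=1$, after multiplication by $5/K$, it equals
\begin{align*}
&2K-2p+(3K-5)p^2-3p^3+(2+5/K)p^4-2p^5\\
&\qquad\ge2.27-2p-1.59p^2-3p^3+6.39p^4-2p^5\\
&\qquad=0.07-1.38s+7.75s^2-2.56s^3-3.61s^4+2s^5\\
&\qquad\ge0.07-1.38s+s^2(7.75-4.2s).
\end{align*}
Here $s=1-p$, the decimals are exact, and the last step uses $3.61s-2s^2\le1.64$.

For $0\le s\le0.2$, the final expression is at least $6.9(s-0.1)^2+0.001$. For $0.2\le s\le1$, concavity gives $s(7.75-4.2s)\ge\min\{1.382,\,3.55\}>1.38$, so the expression is at least $0.07$.
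\end{proof}

\end{document}
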